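# Sharp activation energy and regularity threshold for noise-induced oscillations near the homoclinic-like bifurcation of the two-neuron Matsuoka oscillator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muramatsu and Kori predicted that noise sustains the oscillation of the two-neuron Matsuoka model beyond its homoclinic-like bifurcation. We determine how far beyond. We assume that an isolated neuron does not ring, that the co-active dynamics have two distinct positive eigenvalues, and that the neurons receive independent white noises of size $\sigma$. At a distance $\mu\to0$ past the bifurcation, we prove that every input evoking a burst has energy at least $(1-o(1))\mu^2/(2V)$, with an explicit constant $V$, and we construct inputs that attain this bound. As $\sigma,\mu\to0$, the interval between bursts is governed by the larger of a logarithmic time and an Arrhenius time with exponent $\mu^2/(2V\sigma^2)$. For $\mu=\gamma\sigma\sqrt{2V\ln\ln(1/\sigma)}$ with $\gamma$ fixed, the rescaled interval becomes deterministic if $\gamma<1$ and exponentially distributed if $\gamma>1$. No singular limit of the two time constants is taken.

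> A central pattern generator tuned slightly into its resting regime can still burst when noise is present. Such bursts may form a rhythm, or they may occur at unpredictable times. For the two-neuron Matsuoka model with non-ringing neurons and weak independent noise, near its homoclinic-like bifurcation, we (I) find the least energy needed to evoke a burst, (II) derive the scaling law of the interval between bursts, and (III) locate the point at which the rhythm is lost.

## I. INTRODUCTION

The Matsuoka oscillator [1] is a standard model of central pattern generators, built from adapting neurons that inhibit each other. Muramatsu and Kori [2] classified the fixed points of its two-neuron version and identified a homoclinic-like bifurcation, near which they derived an approximate logarithmic law for the period. They also predicted, and observed numerically, that noise widens the oscillatory parameter region. They did not give the amount of widening or a formula for the noise-induced period.

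The general mechanisms are known. Weak noise produces logarithmic passage times near hyperbolic saddles [3,4]. Escape from a stable state takes an Arrhenius time, whose exponent is the value of a variational problem [5]. Competition between activation and excursion times underlies coherence resonance [6,7]. The difficulty in a given model is to solve the variational problem, because excitable systems are not gradient systems and often have no saddle marking the threshold. Optimal paths have been computed numerically for smooth neuron models [8,9]. A piecewise linear model has been solved in the limit of complete time-scale separation [10]. The closest rigorous result that we know is due to Berglund and Landon [11], for the planar slow–fast FitzHugh–Nagumo model. They proved an asymptotically geometric law for the number of small oscillations between spikes, and an Arrhenius lower bound with an unspecified constant in the exponent.

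In this study, we solve the variational problem to leading order at the bifurcation of the four-dimensional Matsuoka model. The main step is a lower bound valid for all paths, however often they cross the firing threshold. We first state the model and results (Section II) and reduce the dynamics to one integral equation (Section III). We then prove the lower bound and construct matching inputs (Section IV), and derive the period law and the regularity threshold (Section V). The Appendix treats the Hopf-like bifurcation and corrects the leading coefficient of the noiseless period law of Ref. 2.

## II. BASIS OF THE STUDY

### A. The Matsuoka Oscillator Model with Noise

We measure time in units of the membrane time constant $\tau_x$ and put $\epsilon=\tau_x/\tau_y$, where $\tau_y$ is the adaptation time constant. With $x^\pm=\max(\pm x,0)$ and $\{i,j\}=\{1,2\}$, the model is

$$
\begin{aligned}
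dx_i&=(-x_i-by_i-a_{ij}x_j^++s_i)\,dt+\sigma\alpha_i\,dB_i,\\
dy_i&=\epsilon(x_i^+-y_i)\,dt .
\end{aligned}\tag{1}
$$

Here $B_1,B_2$ are independent Brownian motions. The weights $\alpha_1,\alpha_2\ge0$ are not both zero, so noise in only one neuron is allowed. Set $a=\sqrt{a_{12}a_{21}}$, $\beta=b\epsilon$, and

$$P(s)=(s+1)(s+\epsilon),\qquad Q=P+\beta,\qquad Q_\pm=Q\pm a(s+\epsilon).$$

**Assumption 1.** $s_1,a_{12},a_{21}>0$, $\;0<\epsilon<1$, $\;4\beta\le(1-\epsilon)^2$, and $1+\epsilon<a<1+b$.

**Assumption 2.** $a>a_+^*:=1-\epsilon+2\sqrt\beta$.

Assumption 1 is the setting of Ref. 2: an isolated neuron has no damped oscillation, and the weights permit oscillation for suitable inputs. Assumption 2 selects the homoclinic-like borderline $\partial\Omega_2^+$ of Ref. 2, without its endpoints. Then $Q_-$ has roots $0<\lambda_-<\lambda$, which are the unstable eigenvalues when both neurons fire. Both assumptions hold throughout, except in part (a) of the Proposition in the Appendix.

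We vary only $\sigma$ and $s_2$. Put

$$x_1^*=\frac{s_1}{1+b},\qquad \mu=a_{21}x_1^*-s_2 .$$

The oscillatory region lies on the side $\mu<0$. For $\mu>0$, the state $X=(x_1,y_1,x_2,y_2)$ has the stable fixed point $X_B^*=(x_1^*,x_1^*,-\mu,0)$. The opposite borderline is obtained by exchanging the neurons.

Fix a level $\ell\in(0,\ell_0]$, where $\ell_0$ is specified in Subsection III A and does not depend on $\sigma$ or $\mu$. Start at $X(0)=X_B^*$. The first *burst* occurs at the first time $\theta_1$ with $x_2=\ell$. The time $\theta_{n+1}$ is the first time with $x_2=\ell$ after the first zero of $x_2$ following $\theta_n$. For any fixed $n\ge1$, the noise-induced period is $T_\sigma=\theta_{n+1}-\theta_n$.

We write "whp" for "with probability tending to one." Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters, including $\ell$, $n$, and the tolerance $\delta$ below.

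### B. Main Results

Define

$$
S(\omega)=\frac1{1+\omega^2}\left(\alpha_2^2+\alpha_1^2a_{21}^2\frac{\omega^2+\epsilon^2}{|Q(i\omega)|^2}\right),\qquad
V=\frac1{2\pi}\int_{\mathbb R}\frac{\lambda^2S(\omega)}{\lambda^2+\omega^2}\,d\omega .\tag{2}
$$

For example, $V=\alpha_2^2\lambda/(2+2\lambda)$ when $\alpha_1=0$.

Replace $\sigma\,dB$ in Eq. (1) by a deterministic input $\mathbf u(t)\,dt$. Let $I(\mu)$ be the infimum of $\frac12\int|\mathbf u|^2dt$ over all inputs that take the system from $X_B^*$ to $x_2=\ell$.

**Theorem 1 (activation energy).** *For all sufficiently small $\mu>0$,*

$$\frac{\mu^2}{2V+C/\ln(1/\mu)}\le I(\mu)\le\frac{\mu^2}{2V}.$$

For the noisy system, put

$$L=\ln\frac1\sigma,\qquad T_0=\Big(\frac1\epsilon+\frac1\lambda\Big)L,\qquad E=\frac{\mu^2}{2V\sigma^2}.$$

**Theorem 2 (period law).** *Let $\sigma\to0$ and $0\le\mu\to0$, at any relative rate. For every $\delta\in(0,1)$, whp*

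$$\max\big\{(1-\delta)T_0,\ e^{(1-\delta)E}\big\}\le T_\sigma\le(1+\delta)T_0+e^{(1+\delta)E}.$$

**Theorem 3 (regularity threshold).** *Let $\sigma\to0$, $\mu\ge0$, and*

$$\frac{\mu}{\sigma\sqrt{2V\ln\ln(1/\sigma)}}\to\gamma\in[0,\infty).$$

*(a) If $\gamma<1$, then $T_\sigma/T_0\to1$ in probability.*

*(b) If $\gamma>1$, there are numbers $t_\sigma=L^{\gamma^2+o(1)}$ such that $\mathbb P(T_\sigma>ut_\sigma)\to e^{-u}$ for every $u>0$.*

## III. DYNAMICS WHILE NEURON 1 FIRES

### A. Reduction to an Integral Equation

We write $D=d/dt$, a hat for the Laplace transform, $*$ for convolution on $[0,\infty)$, and $[\,\cdot\,]_{x_2}$ for the $x_2$-coordinate. While $x_1>0$, the drift in Eq. (1) is $J(X-X_B^*)+\mathbf e\,x_2^+$, where

$$
J=\begin{bmatrix}-1&-b&0&0\\ \epsilon&-\epsilon&0&0\\ -a_{21}&0&-1&-b\\0&0&0&-\epsilon\end{bmatrix},\qquad
\mathbf e=\begin{bmatrix}-a_{12}\\0\\0\\ \epsilon\end{bmatrix}.
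$$

The eigenvalues of $J$ are $-\epsilon$, $-1$, and the roots of $Q$. By Assumption 1, these roots are real and lie in $(-1,-\epsilon)$. Hence $|e^{tJ}|\le Ce^{-\epsilon t}$, and $1/Q$ is the transform of a positive function.

Let $Z$ be the stationary solution of $dZ=JZ\,dt+(\alpha_1dB_1,0,\alpha_2dB_2,0)$, with $Z(0)$ drawn independently. The Gaussian process $N=[Z]_{x_2}$ has spectral density $S$, and we denote its covariance function by $\Gamma$. Put $\mathbf v=X(0)-X_B^*-\sigma Z(0)$. By variation of constants, $x=x_2$ solves

$$x=f+g*x^+,\tag{3}$$

where $f=-\mu+\sigma N+[e^{tJ}\mathbf v]_{x_2}$ and $g=[e^{tJ}\mathbf e]_{x_2}$. Direct calculation gives

$$\hat g=\frac1{s+1}\left(\frac{a^2(s+\epsilon)}{Q}-\frac\beta{s+\epsilon}\right),\qquad 1-\hat g=\frac{Q_-Q_+}{PQ}.\tag{4}$$

Choose $\ell_0$ so that $\ell_0\int_0^\infty|e^{tJ}\mathbf e|\,dt\le x_1^*/4$. Then $x_1$ stays positive, and Eq. (3) is exact, as long as

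$$x\le\ell,\qquad |e^{tJ}\mathbf v|\le x_1^*/4,\qquad \sigma|Z|\le x_1^*/4.\tag{5}$$

Equation (3) has a unique global solution for every continuous $f$, so we may study it on its own.

**Lemma 1.** *Define $\phi$ by $\hat\phi=Q_+/(PQ)$. Then $g(0)=\phi(0)=0$, $g'(0)>0$, $\phi'(0)=1$, and $|g|,|\phi|,|\phi'|\le Ce^{-\epsilon t}$. Moreover, $\phi>0$ for $t>0$, and $\phi\ge ce^{-\epsilon t}$ for $t\ge1$. For every measure $p\ge0$,*

$$Q_-(D)(\phi*p)=p-g*p,\tag{6}$$

$$(D+1)^2(g*p)\le a^2p-\beta(1-\epsilon)\,e^{-\epsilon t}*p.\tag{7}$$

*Proof.* Since $Q_+(-\epsilon)>0>Q_+(-1)$, we have $Q_+=(s+\nu_1)(s+\nu_2)$ with $\epsilon<\nu_1<1<\nu_2$. Thus

$$\hat\phi=\Big(1+\frac{\nu_1-\epsilon}{s+\epsilon}\Big)\Big(1+\frac{\nu_2-1}{s+1}\Big)\frac1Q,$$

which gives the claims about $\phi$. Equation (4) gives Eq. (6), and also

$$(s+1)^2\hat g=a^2-\beta-\frac{a^2\beta}{Q}-\frac{\beta(1-\epsilon)}{s+\epsilon}.$$

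This yields Ineq. (7), $g(0)=0$, and $g'(0)=a^2-\beta>0$. ∎

**Lemma 2.** *There is a constant $t_0$ with the following property. Suppose that $W>0$, $W'$ is locally Lipschitz, and $Q_-(D)W\le0$ on $(t_1,t_2)$. Then $W'/W\le\lambda+1/(t-t_1)$ on this interval, and $W'/W\ge\lambda_-/2$ on $(t_1,t_2-t_0)$.*

*Proof.* The function $v=W'/W$ satisfies $v'\le-Q_-(v)=-(v-\lambda)(v-\lambda_-)$. If $v(t)>\lambda$, then $v>\lambda$ and $(1/(v-\lambda))'\ge1$ on $(t_1,t]$. This gives the first bound. If $v(t)\le\lambda_-/2$, then $v$ would reach $-\infty$ within time $t_0=\int_{-\infty}^{\lambda_-/2}dv/Q_-(v)$. ∎

### B. A Trigger for Bursts

For a solution of Eq. (3) with $f$ of at most polynomial growth, define

$$Y=e^{-\epsilon t}*x^+,\qquad w=\phi*x^+,\qquad \bar f(t)=\lambda\int_0^\infty e^{-\lambda u}f(t+u)\,du,$$

$$\Lambda=\lambda(w'-\lambda_-w)+\bar f .$$

By Eq. (6), $Q_-(D)w=x^-+f$. Therefore

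$$\Lambda'=\lambda\Lambda+\lambda x^-,\qquad |\Lambda-\bar f|\le CY.\tag{8}$$

In particular, $e^{-\lambda t}\Lambda$ is nondecreasing. Once $\Lambda$ is positive, it grows exponentially and forces a burst. Note that $\Lambda$ depends on the future input. In this notation, Eq. (2) reads

$$V=\operatorname{Var}\bar N(0)=\lambda\hat\Gamma(\lambda).\tag{9}$$

### C. Recovery from Failed Excursions

**Lemma 3.** *Let $F\ge2$. Suppose that $|f|,|\bar f|\le F$ and $\Lambda\le-1/F$ on $[0,T]$.*

*(a) $Y\le F^C$ on $[0,T]$.*

*(b) If $A\ge1$ and $f\le A$ on a subinterval of length $C\ln F$, then $Y\le CA$ at some point of that subinterval.*

*Proof.* Put $G=g*x^+$, which is of class $C^2$. Consider an interval $\mathcal I$ on which $f\le A$ and $Y\ge C_0A$, where $C_0$ is a large constant. Wherever $G\le A$ in $\mathcal I$, we have $x^+\le2A$. Hence $Y'=x^+-\epsilon Y$ and Ineq. (7) give

$$Y'\le-\epsilon Y/2,\qquad (D+1)^2(G-A)<0.\tag{10}$$

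If $G$ falls to $A$, then $e^t(G-A)$ is strictly concave from then on and stays negative in $\mathcal I$. Thus $\mathcal I'=\mathcal I\cap\{G>A\}$ is a single interval, possibly empty.

(a) Take $A=F$, and let $\mathcal I$ begin at a time with $Y=C_0F$. At the left endpoint $t'$ of $\mathcal I'$, we have $Y\le C_0F$ and $w\le CF$. On $\mathcal I'$ we have $x>0$, so Eq. (8) gives

$$\lambda(w'-\lambda_-w)(t'+u)\le F-e^{\lambda u}/F .$$

Integration yields

$$0\le e^{-\lambda_-u}w(t'+u)\le CF-c\,(e^{(\lambda-\lambda_-)u}-1)/F.$$

Hence $|\mathcal I'|\le C\ln F$. Since $Y'\le F+CY$ on $\mathcal I'$ and $Y$ decreases on the rest of $\mathcal I$, part (a) follows.

(b) Suppose that $Y\ge C_0A$ throughout the given subinterval $\mathcal I$. By (a) and Ineq. (10), each of the at most two components of $\mathcal I\setminus\mathcal I'$ has length at most $C\ln F$. On $\mathcal I'$ we have $Q_-(D)w=\max(f,-G)\le A$. Thus $W=w-A/Q_-(0)$ satisfies $Q_-(D)W\le0$. After the first unit of time, $w(t)\ge cY(t-1)\ge cC_0A$, so $1\le W\le F^C$. Lemma 2 gives $|\mathcal I'|\le C\ln F$. This bounds $|\mathcal I|$ and proves (b). ∎

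## IV. THE LEAST ENERGY OF A BURST

### A. A Linear Test for Every Burst

Call a measure $p=\delta_0+p_0(u)\,du$ on $[0,U]$ *admissible* if $p_0$ is bounded and $0\le p_0\le g*p$ on $[0,U]$. We denote its total mass by $M\ge1$.

**Lemma 4.** *For every solution of Eq. (3) and every $t>0$, there is an admissible $p$ with $U\le t$ such that*

$$x(t)\le\int f(t-u)\,p(du).$$

*Proof.* Let $\chi(u)$ be the indicator of $x(t-u)>0$, and let $q$ solve the linear equation $q=g+g*(\chi q)$ on $[0,t]$. Then $q(0)=0<q'(0)$. Let $U$ be the first positive zero of $q$, or $t$ if there is none. Put $p_0=\chi q$ on $[0,U]$. There $g*p=q$, so $p$ is admissible.

If $U<t$, then $e^u(g*p)$ vanishes at $U$ with nonpositive derivative. It is concave afterward by Ineq. (7), so $g*p\le0$ on $[U,t]$. Now integrate Eq. (3) at time $t-u$ against $p(du)$. Fubini's theorem gives

$$x(t)+\int_0^Ux^+(t-u)q(u)\,du=\int f(t-u)\,p(du)+\int_0^tx^+(t-u)(g*p)(u)\,du .$$

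The terms containing $x^+$ cancel on $[0,U]$, and the remaining part on $[U,t]$ is nonpositive. ∎

For an admissible $p$, put $W=\phi*p$. Then $W(0)=0$ and $W'(0)=1$. On $(0,U)$ we have $W>0$ and $Q_-(D)W\le0$. The fundamental solution of $Q_-(D)$ is positive, so comparison with it and Lemma 2 give

$$W(u)\le\frac{e^{\lambda u}-e^{\lambda_-u}}{\lambda-\lambda_-}\le ue^{\lambda u},\qquad W'-\lambda W\le\frac Wu.\tag{11}$$

**Lemma 5.** *For every admissible $p$ and $0\le u\le U$,*

$$p([0,u])\le Ce^{\lambda u},\qquad p([0,u])\le CMe^{-\lambda_-(U-u)/2}.$$

*Proof.* Put $Y_p=e^{-\epsilon u}*p$. Admissibility gives $p_0\le CY_p$, so $Y_p'\le CY_p$ with $Y_p(0)=1$. Consequently,

$$p([0,1])\le CW(1),\qquad p_0(u)\le CY_p(u-1)\le CW(u)\quad(u\ge1),$$

where we used $W(1)\ge\phi(1)$. Together with Ineq. (11), this proves the first bound. The second is trivial if $U\le t_0+1$ or $u\ge U-t_0$. Otherwise, Lemma 2 and $W\le CM$ give $W(v)\le CMe^{-\lambda_-(U-v)/2}$ for $v\le U-t_0$, and we integrate. ∎

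### B. The Variance Bound

We next show that no admissible average of $N$ with large mass has variance appreciably above $V$. The proof rests on a positive kernel, in the spirit of the multiplier method of absolute stability theory [12].

**Lemma 6.** *Let $h=\Gamma-V$ on $[0,\infty)$.*

*(a) $\int_t^\infty e^{-\lambda u}h(u)\,du\le0$ for all $t\ge0$.*

*(b) There is a bounded function $K\ge0$ such that*

$$\hat h=\hat K\,\hat\phi\,\big[Q_-(s)+(\lambda_-+\epsilon)(s-\lambda)\big].$$

*Proof.* The process $Z$ lies in the invariant subspace $y_2=0$, on which $J$ has characteristic polynomial $(s+1)Q$. This polynomial is therefore a denominator for $\hat\Gamma$. By Eq. (9), $\hat h(\lambda)=0$. Hence

$$\hat h=\frac{(s-\lambda)R(s)}{s(s+1)Q(s)},\qquad R=R_2s^2+R_1s+R_0 .$$

The residue at $s=0$ and the expansion at infinity give

$$R_0=\frac{VQ(0)}\lambda>0,\qquad R_2=\Gamma(0)-V,\qquad R_1=(2+\epsilon+\lambda)R_2+\Gamma'(0+).$$

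The $\alpha_2$-part of $\Gamma$ is $\alpha_2^2e^{-|t|}/2$. The $\alpha_1$-part is even and differentiable, because its spectral density is $O(\omega^{-4})$. Thus $\Gamma'(0+)=-\alpha_2^2/2$. On the other hand, $R_2>0$ and

$$R_2=\frac1{2\pi}\int\frac{\omega^2S(\omega)}{\lambda^2+\omega^2}\,d\omega\ge\frac{\alpha_2^2}{2(1+\lambda)}.$$

It follows that $R_1\ge(1+\epsilon)R_2$. Hence, for $0<\nu\le1$,

$$\frac{R}{s(s+\nu)}=R_2+\frac{R_1-\nu R_2}{s+\nu}+\frac{R_0}{s(s+\nu)}\tag{12}$$

is the transform of a positive measure.

Taking $\nu=1$ shows that $\hat h/(s-\lambda)$ is the transform of a nonnegative function. Since $\hat h(\lambda)=0$, that function is $-e^{\lambda t}\int_t^\infty e^{-\lambda u}h(u)\,du$. This proves (a).

For (b), set $\hat K=R/(sQ_+)$. Equation (12) with $\nu=\nu_1$ shows that $K$ is nonnegative and bounded. The identity holds because the bracket equals $(s+\epsilon)(s-\lambda)$. ∎

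**Lemma 7.** *Every admissible $p$ satisfies*

$$\iint\Gamma(u-v)\,p(du)\,p(dv)\le\Big(V+\frac C{\ln(1+M)}\Big)M^2 .$$

*Proof.* By Lemma 6(b) and Eq. (6),

$$h*p=K*\big[p-g*p+(\lambda_-+\epsilon)(W'-\lambda W)\big].$$

On $[0,U]$ we have $p-g*p\le\delta_0$. Since $K\ge0$, Ineq. (11) gives

$$h*p\le C+C\int_0^U\frac{W(u)}u\,du\quad\text{on }[0,U].$$

Split the integral at $u_1=\ln(1+M)/(2\lambda)$. Below $u_1$, use $W/u\le e^{\lambda u}$. Above $u_1$, use $\int_0^\infty W=\hat\phi(0)M$. This gives $h*p\le CM/\ln(1+M)$. Finally, $h(0)>0$, and by symmetry

$$\iint\Gamma(u-v)\,p(du)\,p(dv)-VM^2=2\int(h*p)\,dp-h(0).\qquad∎$$

### C. Construction of Nearly Optimal Inputs

Write $N(t)=\int_{-\infty}^t\mathbf n(t-v)\cdot dB(v)$, where

$$\hat{\mathbf n}=\frac1{s+1}\big(-\alpha_1a_{21}(s+\epsilon)/Q,\ \alpha_2\big).$$

Let $N_{\mathbf u}$ be the same integral with $\mathbf u(v)\,dv$ in place of $dB(v)$. By Eq. (9),

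$$\bar N(0)=\int_{\mathbb R}\psi\cdot dB,\qquad \|\psi\|_2^2=V,\qquad \psi(v)=\lambda e^{-\lambda v}\hat{\mathbf n}(\lambda)\ne0\quad(v>0).\tag{13}$$

**Lemma 8.** *For every $\delta>0$, there is an input $\mathbf u$ supported in an interval $[0,t_*]$, with $\|\mathbf u\|_2^2\le(1+\delta)/V$, such that the solution of Eq. (3) with $f=-1+N_{\mathbf u}$ has $\Lambda(t_*)>0$.*

*Proof.* For $t\ge0$, the response to $\psi/V$ at time $-t$ is

$$\frac{\operatorname{Cov}(N(-t),\bar N(0))}V=\frac\lambda V\int_0^\infty e^{-\lambda v}\Gamma(t+v)\,dv .$$

It is at most $1$ by Lemma 6(a), and it tends to $0$ as $t\to\infty$.

Let $\mathbf u_k$ equal $\psi/V$ on $[-k,0]$, $\sqrt{1+\delta}\,\psi/V$ on $(0,k]$, and zero elsewhere. Start Eq. (3) at time $-k$. As $k\to\infty$, the responses converge uniformly on negative times to the one above. Hence $f<0$, and so $x^+=0$, before a time that does not depend on $k$. From then until time $0$ we have $f\le o(1)$, so $x^+=o(1)$ by Gronwall's inequality. Therefore

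$$\Lambda(0)=-1+\langle\psi,\mathbf u_k\rangle+o(1)\longrightarrow\frac{\sqrt{1+\delta}-1}V\int_0^\infty|\psi|^2>0 .$$

For large $k$, Eq. (8) gives $\Lambda(k)>0$. Shift time by $k$. ∎

*Proof of Theorem 1.* It suffices to consider inputs with $\|\mathbf u\|_2^2\le2\mu^2/V$. Their linear response is uniformly $O(\mu)$. For small $\mu$, Eq. (3) with $f=-\mu+N_{\mathbf u}$ is therefore exact until $x=\ell$.

Multiply the input of Lemma 8 by $\mu$. By positive homogeneity and Eq. (8), it evokes a burst. Letting $\delta\to0$ gives the upper bound.

Conversely, suppose that $x(t)=\ell$. Lemma 4 gives

$$\ell+\mu M\le\int N_{\mathbf u}(t-v)\,p(dv).$$

Since $|N_{\mathbf u}|\le C\mu$, we have $M\ge c/\mu$. By the Cauchy–Schwarz inequality, the right-hand side is at most $\|\mathbf u\|_2(\iint\Gamma\,dp\,dp)^{1/2}$. Lemma 7 then gives $\mu^2\le\|\mathbf u\|_2^2\,(V+C/\ln(1/\mu))$. ∎

## V. NOISE-INDUCED OSCILLATION

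We use the Borell–TIS inequality [13, Theorem 2.1.1]. If a separable centered Gaussian family has variances at most $v$, and its supremum $\Xi$ has finite mean, then $\mathbb P(\Xi>\mathbb E\Xi+z)\le e^{-z^2/(2v)}$ for $z>0$. In particular,

$$\mathbb P\Big(\sup_{[t,t+1]}(|Z|+|\bar N|)>z\Big)\le Ce^{-cz^2}.\tag{14}$$

### A. Waiting Time for a Burst

Here we measure $x$ in units of $\sigma$ and put $m=\mu/\sigma$, so that $E=m^2/(2V)$. Let $H\to\infty$ be an integer with $\ln H\ge(1+\delta)E$ and $\sigma^2\ln H\to0$. Put $A=(\ln H)^{1/4}$. A *waiting problem* is Eq. (3) with

$$f=-m+N+\rho,\qquad |\rho(t)|\le CAe^{-\epsilon t},$$

where the function $\rho$ is known at time $0$. Let $\kappa$ be the first integer $k\ge0$ with $\Lambda(k)>0$. Let $\theta$ be the first time with $x=\ell/\sigma$.

By Eq. (13),

$$\Lambda(t)=\tilde\Lambda(t)+\int_t^\infty\psi(v-t)\cdot dB(v),\tag{15}$$

where $\tilde\Lambda$ is adapted. The integral is a centered Gaussian variable of fixed positive variance, independent of the past. Thus $\Lambda(k)$ has a uniformly bounded density. Together with Ineq. (14), this shows that whp

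$$|Z|,|f|,|\bar f|\le C\sqrt{\ln H}\ \text{ on }[0,H],\qquad |\Lambda(k)|\ge H^{-2}\ \text{ for }k=0,\dots,H.\tag{16}$$

Since $e^{-\lambda t}\Lambda$ is nondecreasing, Lemma 3 then applies on $[0,\min(\kappa-1,H)]$ with $F=H^3$.

Divide time into *blocks* of the length $C\ln H$ required by Lemma 3(b). Call a block *calm* if $|Z|\le A$ throughout it. By Ineq. (14),

$$\mathbb P(\text{a given block is not calm})\le C(\ln H)\,e^{-c\sqrt{\ln H}}.\tag{17}$$

**Lemma 9.** *Whp, $\kappa\le H$ and $\theta\le\kappa+(L+2\ln H+C)/\lambda$.*

*Proof.* Take $\mathbf u$ and $t_*$ from Lemma 8, with $\delta/2$ in place of $\delta$. Begin a *trial* whenever $Y+|Z|\le CA$ and no trial is in progress. Each trial lasts $t_*+1$, and it *succeeds* if $\tilde\Lambda\ge A$ at its end.

By Markov's inequality, whp at least half of the blocks in $[0,H]$ are calm. On a calm block, $f\le CA$. Hence, by Lemma 3(b), whp either $\kappa\le H$ or at least $cH/\ln H$ trials are completed by time $H$.

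Condition on the past at the start of a trial. Consider the event that the Brownian increment stays within distance $1$ of $m\int_0^t\mathbf u$ for $0\le t\le t_*$. By the Cameron–Martin formula and Jensen's inequality, it has probability at least

$$c\exp(-m^2\|\mathbf u\|_2^2/2)\ge c\,e^{-(1+\delta/2)E}.$$

On this event, integration by parts shows that $Z$ differs by $O(A)$ from the linear response to $m\mathbf u$. The contributions of $\rho$ and of the earlier values of $x^+$ are also $O(A)$. Homogeneity, Gronwall's inequality, and Lemma 8 therefore give $\tilde\Lambda(t)\ge-CA$, where $t$ is the time $t_*$ after the start of the trial.

Next, $\Lambda(t+1)\ge e^\lambda\Lambda(t)$. The integrals over $(t+1,\infty)$ in Eq. (15) cancel from this inequality, leaving

$$\tilde\Lambda(t+1)\ge e^\lambda\Big[\tilde\Lambda(t)+\int_t^{t+1}\psi(v-t)\cdot dB(v)\Big].$$

Thus each trial succeeds with conditional probability at least $e^{-(1+\delta/2)E-CA^2}\ge H^{-1+c}$. The probability that the first $cH/\ln H$ trials all occur and fail tends to zero. At the end of the first successful trial, Eq. (15) gives $\Lambda>0$ whp, because $A\to\infty$. This proves $\kappa\le H$.

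Finally, by Ineq. (14), whp $|\bar f|\le1/\sigma$ up to time $2H+L^2$. For $\kappa\le t\le\theta$ in this range, Eqs. (8) and (16) give $H^{-2}e^{\lambda(t-\kappa)}\le\Lambda(t)\le C/\sigma$. This bounds $\theta$. ∎

**Lemma 10.** *If also $\ln H\le CE$, then for every $\eta\in(0,1)$, whp $\theta>e^{(1-\eta)E}$.*

*Proof.* Suppose that (16) holds and $\theta\le e^{(1-\eta)E}$. Lemma 4 at time $\theta$ gives an admissible $p$ with

$$M\ge\frac{c}{\sigma\sqrt{\ln H}}\to\infty,\qquad \frac1M\int N(\theta-u)\,p(du)\ge m-CA .$$

Put $k=\lfloor\theta-U\rfloor$, and let $\pi$ be the image of $p/M$ under $u\mapsto\theta-u-k$. By Lemmas 5 and 7, $\pi$ belongs to the fixed class $\Pi$ of probability measures on $[0,\infty)$ that satisfy

$$\pi([t,\infty))\le Ce^{-\lambda_-t/2}\ \ (t\ge0),\qquad \iint\Gamma(u-v)\,\pi(du)\,\pi(dv)\le(1+\eta/2)V .$$

Hence

$$\Xi_k:=\sup_{\pi\in\Pi}\int N(k+t)\,\pi(dt)\ge m-CA$$

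for some integer $0\le k\le e^{(1-\eta)E}$. For each fixed $k$, the tail condition gives

$$\mathbb E\,\Xi_k\le C\sum_{j\ge0}e^{-\lambda_-j/2}\,\mathbb E\sup_{[0,1]}|N|\le C.$$

Since $m\to\infty$ and $A=O(\sqrt m)$, the Borell–TIS inequality yields

$$\mathbb P(\Xi_k\ge m-CA)\le\exp\Big(-\frac{(1-o(1))E}{1+\eta/2}\Big).$$

The sum over the possible values of $k$ tends to zero. ∎

### B. Return after a Burst

A burst may silence neuron 1, so we now need the full system.

**Lemma 11.** *Let $\mu=\sigma=0$, and let $X$ be a solution that is bounded on $\mathbb R$, with $x_2(0)>0$. There is $t_1>0$ such that $x_2>0$ on $[0,t_1)$ and $x_2<0<x_1$ on $(t_1,\infty)$. Moreover, $X\to X_B^*$, and $e^{\epsilon t}x_2$ has a negative limit.*

*Proof.* Boundedness gives $y_i\ge0$. Almost everywhere,

$$Q(D)y_i=\epsilon(D+1)x_i^++\epsilon by_i\le\epsilon\max(s_i,by_i).$$

The kernel with transform $1/Q$ is positive and has mass $1/(\epsilon(1+b))$. Thus $(1+b)\sup y_i\le\max(s_i,b\sup y_i)$, which implies

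$$y_i\le s_i/(1+b).\tag{18}$$

*Neuron 2 cannot fire again after stopping.* Suppose that $x_2$ falls to zero at a time $t_1$. Then $y_2(t_1)>0$, and $a_{21}x_1^+\ge s_2-by_2>0$ at that time. While $x_2\le0$, Ineq. (18) gives $(D+1)x_1\ge x_1^*$. Hence $x_1$ stays positive, and

$$(D+1)^2x_2=s_2-b(1-\epsilon)y_2-a_{21}(D+1)x_1\le-b(1-\epsilon)y_2<0 .$$

So $e^tx_2$ is strictly concave and remains negative. The dynamics after $t_1$ are linear. The slowest eigenvector $(0,0,-b/(1-\epsilon),1)$ has coefficient $y_2(t_1)>0$, which gives the stated limits.

*Neuron 2 must stop.* Suppose that $x_2\le0$ on a half-line $(-\infty,t']$. Then $x_1\ge x_1^*$ there, so $X$ is a bounded solution of the stable linear system on that half-line. This forces $X\equiv X_B^*$, which is excluded. In view of the previous paragraph, $x_2>0$ on $(-\infty,0]$.

It remains to exclude $x_2>0$ on all of $\mathbb R$. In that case, $\xi=x_1^+-x_1^*$ satisfies, as a distribution,

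$$Q(D)\xi+a_{12}(D+\epsilon)x_2=P(D)x_1^-,\qquad Q(D)x_2+a_{21}(D+\epsilon)\xi=0 .$$

Eliminating $\xi$ gives $Q_-(D)Q_+(D)x_2=-a_{21}(D+\epsilon)P(D)x_1^-$. Let $W$ be the convolution over $\mathbb R$ of $x_2$ with the kernel whose transform is $Q_+/((s+\epsilon)P)$. This kernel is positive and integrable, by the factorization in Lemma 1. Thus $W$ is positive and bounded, and $Q_-(D)W=-a_{21}x_1^-\le0$. Lemma 2 gives $W'\ge\lambda_-W/2$ on $\mathbb R$, a contradiction. ∎

**Lemma 12.** *Let $\sigma\to0$ and $0\le\mu\to0$. Suppose that whp $\theta_n\le H'$, where $H'\to\infty$ and $\sigma^2\ln H'\to0$. There is a stopping time $\theta'\in[\theta_n,\theta_n+C]$ such that the following hold whp. The variable $x_2$ vanishes somewhere in $[\theta_n,\theta']$, we have $\theta'<\theta_{n+1}$, and every $\mathbf v$ within distance $c$ of $X(\theta')-X_B^*$ satisfies*

$$|e^{tJ}\mathbf v|\le x_1^*/4,\qquad -Ce^{-\epsilon t}\le[e^{tJ}\mathbf v]_{x_2}\le-ce^{-\epsilon t}\qquad(t\ge0).\tag{19}$$

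*Proof.* Extend $X$ by $X_B^*$ to negative times. Whp, the increments of $\sigma B$ over intervals of length at most $1$ are uniformly $o(1)$ up to time $2H'$. On this event $X$ is uniformly bounded, because Eq. (1) gives successively $y_i\ge0$, $x_i\le C$, $y_i\le C$, and $x_i\ge-C$.

By the Arzelà–Ascoli theorem, $X(\theta_n)$ is within $o(1)$ of a compact set $\mathcal K$ of initial values of solutions as in Lemma 11, with $x_2(0)=\ell$. The conditions

$$\sup_{t\ge0}|e^{tJ}\mathbf v|<x_1^*/4,\qquad \sup_{t\ge0}e^{\epsilon t}[e^{tJ}\mathbf v]_{x_2}<0$$

are open in $\mathbf v$. By Lemma 11, they hold for $\mathbf v=X-X_B^*$ at some time on each orbit from $\mathcal K$. Every path sufficiently close to that orbit up to that time has its first zero of $x_2$ near $t_1$, and stays below $\ell$ afterward. Continuous dependence and a finite cover of $\mathcal K$ give uniform constants, with $\theta'-\theta_n$ chosen as a function of $X(\theta_n)$. ∎

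### C. Derivation of the Period Law

*Proof of Theorem 2.* Use Subsection V A with $\delta/2$ in place of $\delta$ and

$$H=\big\lceil\max(e^{(1+\delta/2)E},\sqrt L)\big\rceil.$$

Since $\mu\to0$, we have $\sigma^2\ln H\to0$. By Ineq. (14), the condition on $Z$ in (5) holds whp for a duration $2H+L^2$.

Up to the first burst, $x_2/\sigma$ solves a waiting problem with $\rho=-[e^{tJ}Z(0)]_{x_2}$. Here and below, we replace $\rho$ by zero on the event of vanishing probability where its bound fails. Lemma 9 gives $\theta_1\le C(H+L)$ whp. Assume inductively that $\theta_n\le C(H+L)$ whp. Restart time and the construction of $Z$ at the stopping time $\theta'$ of Lemma 12.

Put $t_r=(L-\ln A)/\epsilon$, which is positive for small $\sigma$. By Ineq. (19),

$$f(t)/\sigma\le N(t)-cAe^{\epsilon(t_r-t)}\qquad(0\le t\le t_r).$$

Summing Ineq. (14) over unit intervals shows that whp $f<0$ on $[0,t_r]$, so that $x^+=0$ there. From time $t_r$ on, $x/\sigma$ solves a waiting problem, again by Ineq. (19). Thus whp

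$$T_\sigma=t_r+\theta+O(1).\tag{20}$$

Lemma 9 gives $T_\sigma\le T_0+2H$. This implies the upper bound and completes the induction.

For the lower bound, we may pass to subsequences and distinguish two cases. If $e^{(1-\delta)E}\ge(1-\delta)T_0$, then $\ln H\le CE$ and Lemma 10 applies. Otherwise $H\le L^C$, so $t_r=(1-o(1))L/\epsilon$. In this case, whp the input of the waiting problem is at most $L$ up to time $\theta$. Lemmas 4 and 5 give $\ell/\sigma\le CLe^{\lambda\theta}$. Hence $\theta\ge(1-o(1))L/\lambda$, and Eq. (20) completes the proof. ∎

### D. Loss of Regularity

*Proof of Theorem 3.* We have $E=(\gamma^2+o(1))\ln L$, so part (a) follows from Theorem 2.

For part (b), we show that the process forgets its past by driving two solutions with the same noise. This route to exponential laws is known from the theory of metastability [14]. Take $H=\lceil e^{2E}\rceil$, so that $H\le L^C$ and $A=o(m)$. In every waiting problem, whp

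$$\kappa-1\le\theta\le\kappa+CL,\qquad \theta=L^{\gamma^2+o(1)}.\tag{21}$$

Indeed, Lemma 3(a) gives $x\le H^C<\ell/\sigma$ before time $\kappa-1$. The other claims follow from Lemmas 9 and 10 with arbitrarily small tolerances, which change $A$ only by bounded factors. By Eq. (20), it suffices to find the limit law of $\kappa$.

*Coupling.* Take a deterministic integer $j\in[0,H/2]$. At time $j$, start a second waiting problem $x^\circ$ with $\rho=0$, a new independent stationary value $Z^\circ(j)$, and the same future Brownian increments. Its trigger time $\kappa^\circ$, measured from $j$, is independent of the past of $x$. The law of $\kappa^\circ$ does not depend on $j$. We claim that whp

$$\kappa>j+L\quad\Longrightarrow\quad\kappa=j+\kappa^\circ.\tag{22}$$

Suppose that $\kappa>j+L$, and put $k=\min(\kappa-j,\kappa^\circ)$. By Eq. (21), whp $k\ge L$. Start the blocks at time $j$, and call a block calm if it is calm for both $Z$ and $Z^\circ$.

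Consider two consecutive calm blocks before time $j+k-1$. By Lemma 3(b), each solution has $Y\le CA$ at some time in the first block. From then on, $x\le-m+CA<0$ and $Y$ decreases. Both solutions are therefore negative throughout the second block.

Apply Markov's inequality and Ineq. (17) on each of $O(\ln H)$ dyadic scales. This shows that whp the fraction of non-calm blocks among the first $i$ is $o(1)$, uniformly in $i\le H$. Since $\ln H=o(L)$, the set $\mathcal A\subset[j,j+k]$ on which either solution is positive has measure $o(k)$.

Put $\Delta=e^{-\epsilon t}*|x^+-(x^\circ)^+|$, with $x^\circ=0$ before time $j$. Lemma 3(a) gives $\Delta(j)\le H^C$. After time $j$, the two inputs differ by at most $He^{-\epsilon(t-j)}$. Hence

$$\Delta'\le-\epsilon\Delta+\mathbf 1_{\mathcal A}\big(C\Delta+He^{-\epsilon(t-j)}\big).$$

Gronwall's inequality yields

$$|\Lambda-\Lambda^\circ|(j+k)\le C\Delta(j+k)+He^{-\epsilon k}\le H^Ce^{-\epsilon k+o(k)}<H^{-2}.$$

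One of the two values is positive, and hence at least $H^{-2}$ by (16). So both are positive, which proves (22).

*Limit law.* Taking $j=0$ shows that $\kappa=\kappa^\circ$ whp. Let $t_\sigma$ be the least $t$ with $\mathbb P(\kappa^\circ>t)\le1/e$. By Eq. (21), $t_\sigma=L^{\gamma^2+o(1)}$, so $L=o(t_\sigma)$. By Helly's theorem, every sequence $\sigma\to0$ has a subsequence along which $\mathbb P(\kappa^\circ>ut_\sigma)\to\Phi(u)$ at the continuity points of a nonincreasing right-continuous function $\Phi$.

Let $u,v,u+v>0$ be continuity points, and take $j=\lfloor ut_\sigma\rfloor$. The event $\{\theta>j\}$ is independent of $\kappa^\circ$, and $\mathbb P(|\kappa-j|\le CL)\to0$. Therefore (21) and (22) give $\Phi(u+v)=\Phi(u)\Phi(v)$. Right continuity extends this identity to all $u,v>0$. Since $\Phi(1-)\ge1/e\ge\Phi(1)$, we conclude that $\Phi(u)=e^{-u}$. ∎

## VI. DISCUSSION

### A. Mathematical Aspects

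Reaching the firing threshold $x_2=0$ from rest is a linear problem for small $\mu$, with least energy $\mu^2/(2\Gamma(0))$. Since $V<\Gamma(0)$, a burst costs strictly more. The input must also support the excursion for a time of order $1/\lambda$ after the crossing, which explains the filter in Eq. (2).

For the parameters of Ref. 2, namely $\epsilon=1/12$ and $b=5/2$, with $a_{12}=a_{21}=2$, we have $\lambda=3/4$ and

$$V\approx0.458\,\alpha_1^2+0.214\,\alpha_2^2,\qquad \Gamma(0)\approx0.816\,\alpha_1^2+0.5\,\alpha_2^2 .$$

An estimate based on threshold crossing would thus miss the Arrhenius exponent by a factor between about $1.8$ and $2.3$.

Our results describe $T_\sigma$ in probability and in distribution; we have not proved convergence of its moments. We have not treated correlated noises, the endpoint $a=a_+^*$, the range $a\ge1+b$, or the limit law at $\gamma=1$.

### B. Biological Interpretations and Limitations

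Theorem 3 gives a precise form to the widening predicted in Ref. 2. Beyond the homoclinic-like borderline, weak noise sustains an asymptotically regular rhythm in a strip of width $\sigma\sqrt{2V\ln\ln(1/\sigma)}$. Just outside this strip, bursts persist, but their timing becomes memoryless. Because the iterated logarithm grows very slowly, the transition should appear gradual at realistic noise levels, near $E=\ln T_0$. The analysis also omits sensory feedback and temporal correlations in the noise.

## APPENDIX: THE HOPF-LIKE BORDERLINE AND THE NOISELESS PERIOD

**Proposition.** *Let Assumption 1 hold.*

*(a) If $a<a_+^*$ and $\mu\ge0$, then whp $\theta_1\ge e^{c/\sigma^2}$ as $\sigma\to0$.*

*(b) If $a>a_+^*$, $\sigma=0$, and $\mu\uparrow0$, then on every periodic orbit with $\max x_2\ge\ell$, consecutive bursts are separated by*

$$\Big(\frac1\epsilon+\frac1\lambda\Big)\ln\frac1{|\mu|}+O(1).$$

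*Proof.* (a) Lemmas 1 and 4 do not use Assumption 2. Now $Q_->0$ on $\mathbb R$. For an admissible $p$, the inequality $v'\le-Q_-(v)$ for $v=W'/W$ gives $U\le\int_{\mathbb R}dv/Q_-(v)<\infty$. Since $p_0\le CY_p$ and $Y_p'\le CY_p$, we obtain $M\le C$. Lemma 4 then gives $x(t)\le C\sigma\sup_{[0,t]}|Z|$. The claim follows from (5) and Ineq. (14).

(b) Periodic orbits are uniformly bounded, so the compactness argument of Lemma 12 applies to them. Restart time at $\theta'$. Then

$$f=|\mu|-e^{-\epsilon t}\big(c_*+O(e^{-ct})\big),\qquad c\le c_*\le C.$$

Its first zero is $t_r=\epsilon^{-1}\ln(1/|\mu|)+O(1)$, and $x^+=0$ before that time. Hence

$$\Lambda(t_r)=\bar f(t_r)=|\mu|\Big(\frac\epsilon{\lambda+\epsilon}+o(1)\Big).$$

Let $u$ be the remaining time until $x=\ell$. Equation (8) gives $c|\mu|e^{\lambda u}\le C$. Since $f\le|\mu|$, Lemmas 4 and 5 give $\ell\le C|\mu|e^{\lambda u}$. Thus $u=\lambda^{-1}\ln(1/|\mu|)+O(1)$. ∎

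Part (a) shows that Theorem 2 fails below $a_+^*$: bursts of fixed size are then exponentially rare even on the borderline. Part (b) shows that, in the original time units, the coefficient $\tau_y$ of the logarithmic law in Ref. 2 must be replaced by $\tau_y+\tau_x/\lambda$. The additional term is the time spent with both neurons firing, which is neglected in that approximation but also diverges logarithmically.
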